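\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\maj}{maj}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prop}{\mathbf{Prop}}

\title{The Price of Overlapping Groups When Resources Are Limited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

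\begin{abstract}
When only a fraction $c$ of a population can be served, it is natural to compare the true positives found in a group with those the group could have achieved. Bachmat and Livni Navon introduced such a benchmark for one fixed partition of the population. Protected groups, however, are usually nested or crossing. We ask whether a single allocation can give every group in a family a $1/\alpha$ fraction of the true positives that it could achieve with its proportional share of the capacity. We call the best possible $\alpha$ the price of overlap.

We determine this price up to a universal constant for every family of groups, every capacity and every bound on the disparity of base rates. When base rates are equal, so that groups differ only in how well they are predicted, we obtain sharp results. For hierarchies of unlimited depth the worst-case price is $\ln(1/c)-\ln\ln(1/c)+O(1)$. For arbitrary families and $c\le 1/4$ it is exactly $(1+\sqrt c)/(2\sqrt c)$, and it is attained by a lottery proportional to risk. It follows that one allocation is proportionally fair within a factor $O(\log(1/c))$ for all partitions in a hierarchy. This is optimal, and the corresponding factor for max-min fairness is $\Theta(1/c)$.
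\end{abstract}

\section{Introduction}
A health system that can screen one percent of its patients will often choose them using a risk predictor. The predictor may be much sharper where medical records are better. Groups with the same prevalence of a disease can then have very different numbers of their cases detected. The same happens when a selective program draws on schools that keep different records of their students.

Bachmat and Livni Navon \cite{BL26} study these information gaps under a capacity limit. They measure the utility of a group by its true positive count, and they adapt max-min fairness and proportional fairness to this utility. They also propose \emph{achievable equal opportunity}, which compares the count of each group with the largest count it could have reached. All of these definitions take one partition of the population as given.

There is rarely a single correct partition. Clinics belong to districts, districts belong to regions, and age groups cut across all three. The definition of proportional fairness in \cite{BL26} is normalized so that splitting a group \emph{at random} changes nothing. But the splits that matter follow the quality of the data. A region finds the most cases by concentrating on its best-documented district, which leaves little for its other districts. The same conflict then repeats inside each district. This leads to our question:

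\begin{quote}
\emph{How much of its achievable true positive count can one allocation guarantee to every group, when the groups are drawn in many ways at once?}
\end{quote}

There are two immediate bounds. A uniform lottery loses a factor of at most $1/c$, where $c$ is the capacity. If each individual belongs to at most $\Delta$ groups, then mixing the allocations preferred by the groups loses a factor of at most $\Delta$. We show that the answer can be far smaller than both, and we find it for every family of groups.

\subsection{Our contributions}
We say that an allocation satisfies \emph{$\alpha$-fair share} if each group receives at least $1/\alpha$ of the true positives in its own highest-risk $c$-fraction. The \emph{price of overlap} of a family is the best $\alpha$ that can be guaranteed for it. Table \ref{tab:main} lists its worst-case value for several kinds of families.

\begin{table}[ht]
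\centering
\begin{tabular}{ll}
\hline
Groups & Worst-case price of overlap\\
\hline
A partition & $1$\\
A hierarchy of any depth & $\ln(1/c)-\ln\ln(1/c)+O(1)$\\
A union of $s\le c^{-1/2}$ hierarchies & $s\,(L-\ln L+O(1))$, where $L=\ln\frac{e}{s^2c}$\\
Ranges of one numerical attribute & $\Theta(\log(1/c))$\\
Intersections of ranges of two attributes & $\Theta(1/\sqrt c)$\\
Arbitrary groups, $c\le 1/4$ & $(1+\sqrt c)/(2\sqrt c)$\\
\hline
\end{tabular}
\caption{The price of overlap at a small capacity $c$, when base rates are equal.}
\label{tab:main}
\end{table}

\paragraph{Characterizing the price of overlap}
In Section \ref{sec:char} we identify a combinatorial pattern, which we call a \emph{majority system}, and prove that it is the only obstruction to fair share. The size of the largest suitable majority system determines the price up to a universal constant. This holds for each family separately, and for every bound on how far the base rate of a group may fall below that of the population.

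\paragraph{Sharp bounds for hierarchies}
In Section \ref{sec:bounded} we consider families with a bounded \emph{overlap number}, such as hierarchies, ranges, and unions of a few of these. We construct an allocation by gradually lowering a risk threshold, and give a matching lower bound. For hierarchies the two bounds differ by an additive constant, and the upper bound does not depend on the depth or on the number of groups.

\paragraph{An optimal lottery for arbitrary groups}
In Section \ref{sec:lottery} we show that selecting individuals with probability proportional to their risk protects every group whose base rate is at least that of the population. At a capacity of $1\%$, each such group receives at least $2/11$ of its benchmark. The lottery does not use the groups, yet no allocation that does use them has a better worst-case guarantee.

\paragraph{Fairness for many partitions at once}
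In Section \ref{sec:partitions} we return to the resource allocation definitions. With equal base rates, proportional fairness can be approximated for all partitions in a hierarchy within a factor $\Theta(\log(1/c))$. For max-min fairness and equal opportunity the factor is $\Theta(1/c)$, already at depth two.

\subsection{Related works}
Our model and benchmark come from \cite{BL26}, which bounds the price of fairness of achievable equal opportunity by the number of groups, for disjoint groups. Normalizing each utility by its maximum goes back to Kalai and Smorodinsky \cite{KS75}. Bertsimas et al.\ \cite{BFT11} bound the price of fairness in terms of the number of agents. Our bounds depend instead on the capacity and on how the groups intersect.

Protection of many overlapping groups was introduced to prediction in \cite{HKRR18,KNRW18}. Blum and Lykouris \cite{BLy20} and Rothblum and Yona \cite{RY21} ask for one predictor that competes, on each group, with the best predictor for that group. This is possible for losses that are averages over individuals, and both papers give other losses for which it fails. A shared capacity also makes it fail, and we measure by how much. Hu et al.\ \cite{HLRY23} show how to optimize under given capacity and fairness constraints by post-processing a predictor, whereas we ask which guarantees can be met together.

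The recent work \cite{MMM26} studies max-min allocation of indivisible items for overlapping groups. It gives algorithms for that objective, and shows that one additional group can cause an arbitrarily large loss to the others. Our Claim \ref{claim:maxmin} is similar in spirit. Comparing a coalition with what it can do using its proportional budget is the idea behind the core \cite{FMS18}, and a version that sums over the members of the coalition is studied for clustering in \cite{LLSWW21}. Logarithmic simultaneous approximations of many objectives, for a fixed set of agents, appear in \cite{GM06}. For the question studied here we know of no earlier bound beyond the immediate $\min\{\Delta,1/c\}$.

Lotteries weighted by the strength of claims were advocated by Broome \cite{Broome90}, and by Jain et al.\ \cite{JCW24} for allocations based on machine learning. The lottery in Section \ref{sec:lottery} is of this kind, and our contribution is its exact optimality.

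We borrow three techniques. The sampling step in Theorem \ref{thm:char} follows Clarkson and Shor \cite{CS89}. Passing to an irredundant subcover, as in Lemma \ref{lem:thin}, is the classical covering argument for intervals. The factor $e^{1/e}$ in Theorem \ref{thm:prop} arises as it does in approximations of Nash welfare \cite{BKV18}.

\subsection{Open questions and discussion}
We take the risks as known and allow arbitrary randomized allocations. It would be useful to know how many labeled samples are needed to attain our bounds, and what is lost when the allocation must belong to a given hypothesis class. The constants in Theorem \ref{thm:char} are not tight. Table \ref{tab:main} also shows that protecting the intersections of two attributes costs exponentially more than protecting each attribute separately. It is open which natural assumptions on the risks remove this gap.

\section{Preliminaries and notations}\label{sec:prelim}
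Individuals are drawn from a distribution $\cD$ over $\cX\times\{0,1\}$. We take $\cX$ to be finite, with every point having positive probability. None of our bounds depends on its size. Each $x$ has a \emph{profile} $z(x)$ in a finite set $\cZ$, which records its demographic attributes. A \emph{group} is a nonempty set $S\subseteq\cZ$, and we write $x\in S$ for $z(x)\in S$. The mass of $S$ is $w_S=\Pr[x\in S]$. Throughout, $\cS$ is a nonempty family of groups. It is a \emph{hierarchy} if any two of its groups are nested or disjoint. The \emph{depth} of a hierarchy is the number of groups in its longest chain.

Let $p(x)=\Pr[y=1\mid x]$ be the risk, let $\mu=\E[y]>0$, and let $r(x)=p(x)/\mu$ be the \emph{relative risk}, so that $\E[r]=1$. If $p$ is only a learned predictor, our results apply to the simulated distribution of \cite{BL26}, in which $y$ is drawn according to $p(x)$.

Fix a capacity $c\in(0,1)$. An \emph{allocation} is a function $f:\cX\to[0,1]$, and it is \emph{feasible} if $\E[f]\le c$. Unused capacity can always be filled without harming any group. We measure true positives in units of $\mu$:
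\[
U_S(f)=\E[f\,r\,\one_S]=\frac{w_S}{\mu}\,\E[f(x)y\mid x\in S].
\]

\subsection{Achievable true positives}
The count that $S$ can achieve with capacity $b$ is
\[
A_S(b)=\max\{U_S(h): h\text{ is an allocation with }\E[h]\le b\}.
\]
Scaling $h$ shows that $A_S(tb)\ge tA_S(b)$ for $t\in[0,1]$. Restricting $h$ to a hypothesis class, as in \cite{BL26}, can only lower this benchmark.

Achievable equal opportunity asks that $U_S(f)/A_S(c)$ be the same for all groups. For overlapping groups, equality is too much to ask.

\begin{example}
Let $r\equiv1$ and $c\le1/2$, and let $\cS$ consist of two disjoint halves of the population and their union. All three groups have $A_S(c)=c$. If their common ratio is $\lambda$, then $\lambda c+\lambda c=\lambda c$, so nobody is served.
\end{example}

We therefore ask for a lower bound for each group. The bound has to depend on the size of the group, since many small disjoint groups cannot each receive a large part of the whole capacity.

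\begin{definition}[Fair share]
The \emph{benchmark} of $S$ is $B_S=A_S(cw_S)$. An allocation $f$ satisfies \emph{$\alpha$-fair share} for $\cS$ if $U_S(f)\ge B_S/\alpha$ for all $S\in\cS$.
\end{definition}

For a partition, selecting the highest-risk $c$-fraction of each group gives $\alpha=1$. Since $B_S\ge w_SA_S(c)$, an allocation with $\alpha$-fair share has
\begin{equation}\label{eq:weak}
\frac{U_S(f)}{A_S(c)}\ge\frac{w_S}{\alpha}
\end{equation}
for every group with $A_S(c)>0$. One could take this weaker requirement as the definition. The groups that witness our lower bounds have mass at least $1/2$, so all the lower bounds on the price of overlap hold for \eqref{eq:weak} as well, up to a factor of $2$.

For every $\tau\ge0$ and every allocation $h$ we have $hr\le h\tau+(r-\tau)_+$. Hence
\begin{equation}\label{eq:tail}
B_S\ \le\ \tau cw_S+\E[(r-\tau)_+\one_S]\ \le\ \tau cw_S+U_S(\one(r>\tau)).
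\end{equation}

\subsection{The price of overlap}
\begin{definition}
For $R\ge1$, a distribution is \emph{$R$-balanced} for $\cS$ if the base rate of every group is at least $\mu/R$, that is, if $\E[r\one_S]\ge w_S/R$ for all $S\in\cS$. It has \emph{equal base rates} if $\E[r\one_S]=w_S$ for all $S\in\cS$.
\end{definition}

\begin{definition}[Price of overlap]
The price $\Pi_R(\cS,c)$ is the infimum of all $\alpha$ such that every $R$-balanced distribution, over any $\cX$ with profiles in $\cZ$, has a feasible allocation satisfying $\alpha$-fair share for $\cS$. We write $\Pi=\Pi_1$.
\end{definition}

All our lower bounds on $\Pi$ use distributions with equal base rates. They are therefore caused by information gaps alone.

\section{Characterizing the price of overlap}\label{sec:char}
Groups come into conflict when many of them draw their entitlement from the same individuals, while each wants to spend it somewhere else. The next definition makes this precise.

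\begin{definition}[Majority system]
A \emph{majority system} in $\cS$ is a subfamily $\cT\subseteq\cS$ with weights $\nu_T>0$ such that:
\begin{enumerate}
\item some profile $z_0$ belongs to all groups of $\cT$;
\item every $T\in\cT$ contains a profile $z_T$ at which it holds a strict majority of the weight:
\[
\nu_T>\sum_{T'\in\cT\setminus\{T\}\,:\ z_T\in T'}\nu_{T'}.
\]
\end{enumerate}
Its \emph{spread} is $\max_T\nu_T/\min_T\nu_T$. Let $\maj_\cS(\Lambda)$ be the largest size of a majority system of spread at most $\Lambda$, with $\maj_\cS(\Lambda)=0$ for $\Lambda<1$.
\end{definition}

The function $\maj_\cS$ depends only on how the groups intersect. Together with $R$ and $c$, it determines the price.

\begin{theorem}\label{thm:char}
Let $\cS$ be any family of groups, let $c\in(0,1)$ and let $R\ge1$. Let $d$ be the largest integer $n\le1/c$ such that $\cS$ has a majority system of $n$ groups with spread at most $R/(cn^2)$. Then $d\ge1$ and
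\[
\frac d4\ \le\ \Pi_R(\cS,c)\ \le\ 9d .
\]
\end{theorem}

We prove the theorem in Appendix \ref{app:char}. For the lower bound, we place a large uninformative population at $z_0$, and a small population with risk proportional to $1/\nu_T$ at each $z_T$. For the upper bound, we take a dual certificate that fair share is impossible and extract a majority system from it by random sampling. The limit on the spread appears because low risks can be handled by a uniform lottery, and high risks are rare.

\begin{corollary}\label{cor:hier}
Every hierarchy $\cS$ of depth $D$ has
\[
\Pi_R(\cS,c)=\Theta\big(\min\{D,\ 1/c,\ \log(2R/c)\}\big),
\]
with universal implied constants.
\end{corollary}

The corollary is also proved in Appendix \ref{app:char}. It shows that some assumption on base rates is needed, since for unbounded $R$ the immediate bound $\min\{D,1/c\}$ has the right order. It also shows that for hierarchies the dependence on $R$ is only logarithmic.

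\section{Hierarchies and bounded overlap}\label{sec:bounded}
Sharper bounds are possible in terms of a simpler parameter. A family is \emph{irredundant} if none of its groups is contained in the union of the others.

\begin{definition}
The \emph{overlap number} $s(\cS)=\maj_\cS(1)$ is the largest size of an irredundant subfamily of $\cS$ whose groups have a common profile.
\end{definition}

A hierarchy has overlap number $1$. The ranges of a numerical attribute have overlap number at most $2$, because among three intervals with a common point, two cover the third. Also $s(\cS\cup\cS')\le s(\cS)+s(\cS')$. In all these examples an individual may belong to arbitrarily many groups.

\begin{theorem}\label{thm:bounded}
Let $s$ be a positive integer.
\begin{enumerate}
\item If $s(\cS)\le s$ and $s^2c\le R$, then $\Pi_R(\cS,c)\le s\big(2+\ln\frac{R}{s^2c}\big)$.
\item Suppose $s^2c\le1$, and let $L=\ln\frac{e}{s^2c}$. Then
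\[
s\,(L-\ln L-4)\ \le\ \sup_{\cS\,:\,s(\cS)\le s}\Pi(\cS,c)\ \le\ s\,(L-\ln L+4).
\]
The lower bound holds already for a union of $s$ hierarchies.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:bounded}. We first meet every benchmark in full using extra capacity, and then scale down. To meet the benchmarks we lower a threshold $\tau$, keeping each group within $\tau cw_S$ of $B_S$. A covering argument shows that lowering the threshold by $d\tau$ requires at most $sc\,d\tau$ new true positives in total. These can be found at relative risk about $\tau$ or higher, so they cost at most $sc\,d\tau/\tau$ in capacity. Integrating gives the logarithm.

Adding the whole population to $\cS$ does not change the overlap number. The allocation can therefore be chosen so that its multiplicative price of fairness, in the sense of \cite{BL26}, obeys the same upper bound.

The overlap number alone does not determine the price of a given family, even when the family is very deep. Example \ref{ex:layers} shows that the weights in Theorem \ref{thm:char} capture a further logarithmic factor.

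\section{Arbitrary groups}\label{sec:lottery}
The overlap number can be large for natural families. If two attributes take values in $\{1,\dots,N\}$, then the groups $\{(u,v):u\le i,\ v\le N+1-i\}$, for $1\le i\le N$, are irredundant and have a common profile. By Theorem \ref{thm:char}, any family containing them has $\Pi=\Theta(1/\sqrt c)$ once $N\ge1/\sqrt c$. We now find the exact worst case over all families.

\begin{definition}
The \emph{risk-proportional lottery} is the allocation $f(x)=\min\{1,\ c\,p(x)/\mu\}$.
\end{definition}

\begin{theorem}\label{thm:lottery}
Let $c\le1/4$. The risk-proportional lottery $f$ is feasible, and every group $S$ with base rate at least $\mu$ has
\[
U_S(f)\ \ge\ \frac{2\sqrt c}{1+\sqrt c}\,B_S .
\]
Moreover, $\sup_\cS\Pi(\cS,c)=\dfrac{1+\sqrt c}{2\sqrt c}$.
\end{theorem}

See Appendix \ref{app:lottery} for the proof. The lottery depends on $x$ only through $p(x)$. If $p$ is a learned predictor that is calibrated on the population and on $S$, the guarantee therefore holds for the true outcomes too, against the best post-processing of $p$ within $S$.

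\section{Fairness for many partitions at once}\label{sec:partitions}
A family $\cS$ may contain many partitions $\cP\subseteq\cS$ of the population. In a hierarchy, for instance, one can split some regions into districts and leave others whole. We ask whether one allocation can be nearly optimal for all of these partitions. The proofs for this section are in Appendix \ref{app:partitions}.

\subsection{Proportional fairness}
The normalized proportional fairness objective of \cite{BL26} is
\[
\Prop_\cP(f)=\sum_{S\in\cP}w_S\ln\E[f(x)y\mid x\in S],
\]
where groups of mass zero are omitted. The \emph{loss factor} of $f$ for $\cP$ is $\exp(\max_h\Prop_\cP(h)-\Prop_\cP(f))$, with $h$ ranging over feasible allocations.

\begin{theorem}\label{thm:prop}
For an $R$-balanced distribution, an allocation satisfying $\alpha$-fair share for $\cS$ has loss factor at most $e^{1/e}\alpha$ for every partition $\cP\subseteq\cS$. In particular, for a hierarchy with equal base rates, one feasible allocation has loss factor at most $e^{1/e}(2+\ln(1/c))$ for all of its partitions.

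Conversely, as $c\to0$ there are hierarchies with equal base rates in which every feasible allocation has loss factor at least $(1-o(1))\ln(1/c)$ for some partition.
\end{theorem}

\subsection{Max-min fairness and equal opportunity}
With equal base rates, max-min fairness maximizes the smallest true positive rate among the groups. This objective is far more sensitive to the choice of partition.

\begin{claim}\label{claim:maxmin}
For every $c$ there is a hierarchy of depth two with equal base rates that has the following property. For every feasible $f$ there is a partition $\cP$ in the hierarchy such that $f$ gives some group of $\cP$ a true positive rate of at most $2c$, while another feasible allocation gives every group of $\cP$ a true positive rate of exactly $1/2$.
\end{claim}

Thus a factor of $1/(4c)$ is unavoidable. The uniform lottery, which ignores the predictor altogether, already guarantees a factor of $1/c$.

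\newpage
\appendix

\section{Duality and block instances}\label{app:dual}
Given weights $\nu_S\ge0$ on the groups, the \emph{load} of a profile is $g(z)=\sum_{S\ni z}\nu_S$, and we write $g(x)=g(z(x))$. Then $\sum_S\nu_SU_S(f)=\E[frg]$. Let $V(\nu)$ be the maximum of $\E[frg]$ over feasible $f$.

\begin{claim}\label{claim:dual}
If $\sum_S\nu_SB_S\le\alpha V(\nu)$ for all $\nu\ge0$, then some feasible allocation satisfies $\alpha$-fair share.
\end{claim}
\begin{proof}
The feasible allocations form a polytope. By the minimax theorem, with $\nu$ ranging over probability vectors,
\[
\max_f\min_S\big(U_S(f)-B_S/\alpha\big)=\min_\nu\Big(V(\nu)-\frac1\alpha\sum_S\nu_SB_S\Big)\ge0.\qedhere
\]
\end{proof}

We describe lower bound instances by lists of \emph{blocks}. A block is a point of $\cX$ with a profile, a mass and a nonnegative \emph{score}. Blocks of mass zero are omitted. To obtain a distribution, divide the masses by their sum $M$, and let $p$ be a small positive multiple of the score. This rescales all the numbers $U_S(f)$ and $B_S$ by one common factor, so we may compute with the original masses and scores. In these units a feasible allocation selects mass at most $cM$, and $B_S$ is the largest total score of a $c$-fraction of the mass of $S$.

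\begin{claim}\label{claim:block}
Suppose that score times load is at most $\kappa$ on every block, and that $\sum_S\nu_SB_S\ge\alpha_0\kappa cM$, where $\kappa,\alpha_0>0$. Then for every feasible $f$, some group with $\nu_S>0$ has $B_S>0$ and $U_S(f)\le B_S/\alpha_0$.
\end{claim}
\begin{proof}
We have $\sum_S\nu_SU_S(f)\le\kappa cM\le\sum_S\nu_SB_S/\alpha_0$, and the last sum is positive.
\end{proof}

\section{Proofs of Section \ref{sec:char}}\label{app:char}
\begin{proof}[Proof of Theorem \ref{thm:char}]
A single group is a majority system of spread $1\le R/c$, so $d\ge1$.

\paragraph{Lower bound.}
Take a majority system $\cT$ of size $d$ and spread at most $R/(cd^2)$. Scale its weights so that the largest is $1/d$, and give weight zero to all other groups. Then $a_T=1/\nu_T$ lies in $[d,\,R/(cd)]$ for every $T\in\cT$.

At $z_0$ place a block of mass $1$ and score $1$. For each $T\in\cT$, place a pair of blocks at $z_T$: one of mass $c$ and score $a_T$, and one of mass $c(a_T/R-1)_+$ and score $0$.

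The pair has mass $c\max\{1,a_T/R\}\le1/d$, so $M\le2$. Its mean score is $\min\{a_T,R\}\in[1,R]$. Hence the population, and every group of positive mass, has mean score in $[1,R]$. The distribution is thus $R$-balanced, with equal base rates when $R=1$.

Each $T\in\cT$ has mass at least $1$, so its share suffices to select its block of score $a_T$. Therefore $B_T\ge ca_T$ and $\sum_T\nu_TB_T\ge cd$. On the first block, score times load is $\sum_T\nu_T\le1$. On the block of score $a_T$ it is $g(z_T)/\nu_T<2$, by the majority property. Claim \ref{claim:block} with $\kappa=2$ and $\alpha_0=d/4$ gives the bound.

\paragraph{Upper bound.}
Fix an $R$-balanced distribution and let $n=d+1$. If $n>1/c$, the constant allocation $f=c$ has $U_S(f)=c\E[r\one_S]\ge cB_S\ge B_S/(2d)$, and we are done. Otherwise, the maximality of $d$ gives
\begin{equation}\label{eq:nomaj}
\maj_\cS(\Lambda)\le d\qquad\text{for }\Lambda=\frac{R}{cn^2},
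\end{equation}
since removing groups from a majority system leaves a majority system of no larger spread.

Fix $\nu\ge0$ and write $V=V(\nu)$. Let $\theta\ge0$ be the smallest number with $\Pr[rg>\theta]\le c$. The allocation $\one(rg>\theta)$ is feasible, and $\Pr[rg\ge\theta]\ge c$. Hence
\begin{equation}\label{eq:theta}
\E[rg\,\one(rg>\theta)]\le V\qquad\text{and}\qquad c\theta\le V.
\end{equation}
For each $S$ let $h_S$ be an allocation supported on $S$ with $\E[h_S]\le cw_S$ and $\E[h_Sr]=B_S$. Note that $\sum_S\nu_Sh_S\le g$. We bound $\sum_S\nu_SB_S=\sum_S\nu_S\E[h_Sr]$ by covering $\cX$ with four sets.

\begin{enumerate}
\item \emph{Points with $r\le n/R$.} By balance, and because the constant allocation $c$ is feasible, these contribute at most
\[
\frac nR\,c\sum_S\nu_Sw_S\le nc\E[rg]\le nV.
\]

\item \emph{Points with $r>1/(cn)$.} By Markov's inequality they have probability at most $cn$. Selecting each of them with probability $1/n$ is therefore feasible. They contribute at most $\E[rg\,\one(r>1/(cn))]\le nV$.

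\item \emph{Points with $rg>\theta$.} By \eqref{eq:theta} these contribute at most $V$.

\item \emph{The remaining set $Y=\{n/R<r\le1/(cn),\ rg\le\theta\}$.} Let $\cS'$ consist of the groups with $\nu_S>0$ that meet $Y$. If $\cS'$ is empty there is no contribution. Otherwise $\theta>0$. For $S\in\cS'$ choose a point of $S\cap Y$ with the largest relative risk. Call this risk $a_S$, and call the profile of the point $z_S$. Then
\[
\nu_Sa_S\le g(z_S)a_S\le\theta,
\]
and the contribution of $Y$ is at most
\begin{equation}\label{eq:middle}
\sum_{S\in\cS'}\nu_Sa_S\,cw_S=c\,\E\Big[\sum_{S\in\cS':\,x\in S}\nu_Sa_S\Big].
\end{equation}
\end{enumerate}

To bound \eqref{eq:middle}, fix a profile $z_0$. Sample each $S\in\cS'$ that contains $z_0$ independently with probability $q_S=\nu_Sa_S/(2\theta)\le1/2$, and give it the new weight $1/a_S$. For a fixed such $S$, the total new weight of the \emph{other} sampled groups containing $z_S$ has expectation at most
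\[
\sum_{S'\in\cS':\,z_S\in S'}\frac{\nu_{S'}}{2\theta}\le\frac{g(z_S)}{2\theta}\le\frac1{2a_S}.
\]
By Markov's inequality this total is less than $1/a_S$ with probability at least $1/2$, independently of whether $S$ is sampled. Say that $S$ \emph{survives} if it is sampled and the total is less than $1/a_S$.

The survivors all contain $z_0$, and each holds a strict majority of the new weight at its profile $z_S$. Their spread is at most $\Lambda$, because every $a_S$ lies in $(n/R,\,1/(cn)]$. By \eqref{eq:nomaj} there are at most $d$ survivors. Taking expectations gives $\sum_Sq_S/2\le d$, that is,
\[
\sum_{S\in\cS':\,z_0\in S}\nu_Sa_S\le4d\theta.
\]
This holds for every $z_0$, so \eqref{eq:middle} is at most $4dc\theta\le4dV$.

Altogether $\sum_S\nu_SB_S\le(2n+1+4d)V=(6d+3)V\le9dV$. Claim \ref{claim:dual} completes the proof.
\end{proof}

\begin{claim}\label{claim:layers}
Suppose that a majority system of spread at most $\Lambda$ can be arranged in layers of at most $s$ groups, so that each group is contained in every group of every later layer. Then its size is at most $s(2+\log_{s+1}\Lambda)$.
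\end{claim}
\begin{proof}
Let the nonempty layers have sizes $n_1,\dots,n_K$, with sum $n$. We may assume $K\ge3$. Let $W_k$ be the total weight of layers $k,\dots,K$. By the majority property, each group in layer $k<K$ has weight greater than $W_{k+1}$. Hence $W_k\ge(n_k+1)W_{k+1}$. Comparing a group in the first layer with a group in the last gives
\[
\Lambda\ge\frac{W_2}{W_K}\ge\prod_{k=2}^{K-1}(n_k+1)\ge(s+1)^{(n-2s)/s}.
\]
The last step uses $t+1\ge(s+1)^{t/s}$ for $0\le t\le s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hier}]
In a hierarchy, groups with a common profile form a chain. Claim \ref{claim:layers} with $s=1$ gives $d\le\min\{D,\,1/c,\,2+\log_2(R/c)\}$.

Conversely, a chain $T_1\subsetneq\dots\subsetneq T_n$ with weights $\nu_{T_k}=2^{-k}$ is a majority system: take $z_{T_k}\in T_k\setminus T_{k-1}$, where $T_0=\emptyset$. Its spread is $2^{n-1}$, and $2^{n-1}n^2\le8^{n-1}$. Hence $d\ge\lfloor\min\{D,\,1/c,\,1+\log_8(R/c)\}\rfloor$. Now apply Theorem \ref{thm:char}.
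\end{proof}

\begin{example}\label{ex:layers}
Let $s\ge2$ and $c=s^{-4}$. Take profiles $z_0$ and $z_{k,i}$, for $1\le k\le D$ and $1\le i\le s$. Let $T_{k,i}$ consist of $z_0$, $z_{k,i}$ and all $z_{k',i'}$ with $k'<k$. This family has overlap number $s$. Claim \ref{claim:layers} gives $d\le6s$, so its price is $O(s)$ for every $D$. By Theorem \ref{thm:bounded}, other families with overlap number at most $s$ have price $\Theta(s\log s)$ at the same capacity.
\end{example}

\section{Proofs of Section \ref{sec:bounded}}\label{app:bounded}
For $\cS'\subseteq\cS$, let $W(\cS')$ be the maximum of $\sum_{T\in\cT}w_T$ over irredundant subfamilies $\cT\subseteq\cS'$. By the definition of the overlap number, each profile lies in at most $s(\cS)$ groups of an irredundant subfamily. In particular $W(\cS')\le s(\cS)$.

\begin{lemma}\label{lem:thin}
Let $F$ be an allocation, let $t\ge0$, and let $0\le\delta_S\le\min\{U_S(F),\,tw_S\}$ for all $S\in\cS'$. Then there is an allocation $f\le F$ with $U_S(f)\ge\delta_S$ for all $S\in\cS'$ and $\E[fr]\le tW(\cS')$.
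\end{lemma}
\begin{proof}
Among the allocations $f\le F$ that meet all the demands $\delta_S$, choose one minimizing $\E[fr]$. Call $S\in\cS'$ tight if $U_S(f)=\delta_S$. Every $x$ with $f(x)r(x)>0$ lies in a tight group, as otherwise $f(x)$ could be decreased. Let $\cT$ be a minimal subfamily of the tight groups with the same union. It is irredundant, so
\[
\E[fr]\le\sum_{T\in\cT}U_T(f)=\sum_{T\in\cT}\delta_T\le t\sum_{T\in\cT}w_T\le tW(\cS').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Let $0<a\le b$ and $H=\one(r>b)$. There is an allocation $f$, supported on $\{a<r\le b\}$, such that $\E[f]\le cW(\cS')\ln(b/a)$ and
\[
U_S(f+H)\ge B_S-acw_S\qquad\text{for all }S\in\cS'.
\]
\end{lemma}
\begin{proof}
Fix $N$ and let $\tau_k=b(a/b)^{k/N}$ for $0\le k\le N$. We construct allocations $f_k$, supported on $\{\tau_k<r\le b\}$, with
\begin{equation}\label{eq:invariant}
U_S(f_k+H)\ge B_S-\tau_kcw_S\qquad\text{for all }S\in\cS'.
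\end{equation}
By \eqref{eq:tail} we can start with $f_0=0$. Given $f_k$, set
\[
F=\one(\tau_{k+1}<r\le b)-f_k,\qquad
\delta_S=\big(B_S-\tau_{k+1}cw_S-U_S(f_k+H)\big)_+ .
\]
Since $F+f_k+H=\one(r>\tau_{k+1})$, inequality \eqref{eq:tail} gives $\delta_S\le U_S(F)$. By \eqref{eq:invariant}, $\delta_S\le(\tau_k-\tau_{k+1})cw_S$. Lemma \ref{lem:thin} yields $f'\le F$ such that $f_{k+1}=f_k+f'$ satisfies \eqref{eq:invariant} for $k+1$. As $r>\tau_{k+1}$ on the support of $f'$,
\[
\E[f']\le\frac{\E[f'r]}{\tau_{k+1}}\le cW(\cS')\Big(\frac{\tau_k}{\tau_{k+1}}-1\Big).
\]
Thus $\E[f_N]\le cW(\cS')\,N\big((b/a)^{1/N}-1\big)$. Let $N\to\infty$ and take a convergent subsequence of the final allocations.
\end{proof}

The next claim gives the lower bound. We keep a free parameter $\epsilon$ for use in Appendix \ref{app:partitions}.

\begin{claim}\label{claim:chains}
Let $\epsilon\in(0,1]$ and suppose that $Q=\epsilon/(s^2c)>e^2$. There are a union of $s$ chains and a distribution in which all profiles have the same base rate and every group has mass at least $1/(1+\epsilon)$, such that every feasible $f$ has a group $T$ with
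\[
U_T(f)\le B_T/\alpha_0,\qquad\text{where }\alpha_0=\frac{s(\ln Q-2)}{1+\epsilon}.
\]
\end{claim}
\begin{proof}
Let $J\ge1$ be the largest integer with $J(J+1)\le Q$. For $1\le j\le J$ set $a_j=sQ/(j(j+1))$, which is at least $s$. The profiles are $z_0$ and $z_{i,j}$, and the groups are
\[
T_{i,j}=\{z_0,\ z_{i,j},\ z_{i,j+1},\dots,z_{i,J}\},\qquad 1\le i\le s,\quad 1\le j\le J.
\]
At $z_0$ place a block of mass $1$ and score $1$. At $z_{i,j}$ place a block of mass $c$ and score $a_j$, and a block of mass $c(a_j-1)$ and score $0$. Every profile has mean score $1$, and
\[
M=1+sc\sum_ja_j\le1+s^2cQ=1+\epsilon.
\]
Give $T_{i,j}$ the weight $2j/(sQ)$. The load at $z_{i,j}$ is $\sum_{k\le j}2k/(sQ)=1/a_j$, and the load at $z_0$ is $s/a_J\le1$. So score times load is at most $1$ on every block.

Each group has mass at least $1$ before normalization, so $B_{T_{i,j}}\ge ca_j$. Since $(J+2)^2>Q$,
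\[
\sum_T\nu_TB_T\ge sc\sum_{j=1}^J\frac2{j+1}\ge2sc\ln\frac{J+2}2\ge sc(\ln Q-2).
\]
Apply Claim \ref{claim:block} with $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We extend $U_S$ linearly to all real functions on $\cX$.

\paragraph{Part 1.}
Apply Lemma \ref{lem:descent} with $\cS'=\cS$, $a=s/R$ and $b=1/(sc)$. The assumption $s^2c\le R$ gives $a\le b$. Let $G=H+f+sc$, where the last term is a constant function. By balance this term contributes at least $scw_S/R=acw_S$ to $U_S(G)$. Hence $U_S(G)\ge B_S$ for all $S$.

By Markov's inequality $\E[H]\le sc$, so $\E[G]\le\alpha c$ for $\alpha=s(2+\ln(b/a))$. Also $G\le1+s\le\alpha$ pointwise. Thus $G/\alpha$ is a feasible allocation satisfying $\alpha$-fair share.

\paragraph{Part 2, upper bound.}
Write $\ell=L-\ln L$, and note that $L\ge1$. If $\ell<8$, then $L<11$ and $\ln L<3$. In this case Part 1 gives $\Pi\le s(L+1)\le s(\ell+4)$. So assume $\ell\ge8$, and set
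\[
a=s,\qquad b=\frac2{sc\ell},\qquad H=\one(r>b),\qquad\eta=\E[rH]\in[0,1].
\]
We have $b/a=2e^{L-1}/\ell=\frac{2L}{e\ell}\,e^\ell>1$. Since $\ln L\le L/e$, we have $\frac{2L}{e\ell}\le\frac2{e-1}<e^{1/5}$. Hence $\ln(b/a)\le\ell+1/5$.

Let $\cS'=\{S\in\cS:U_S(H)<bcw_S\}$. By \eqref{eq:tail}, every group outside $\cS'$ has $B_S\le2U_S(H)$. Every group in $\cS'$ has, by balance with $R=1$,
\[
U_S(1-H)\ge(1-bc)w_S\ge(1-2/\ell)w_S.
\]
For an irredundant $\cT\subseteq\cS'$ we have $\sum_{T\in\cT}U_T(1-H)\le s\E[r(1-H)]=s(1-\eta)$. It follows that $W(\cS')\le s(1-\eta)/(1-2/\ell)$. The allocation $f$ of Lemma \ref{lem:descent} therefore has
\[
\E[f]\le sc(1-\eta)\,\frac{\ell+1/5}{1-2/\ell}\le sc(1-\eta)(\ell+3),
\]
where the last inequality uses $\ell\ge8$.

Let $G=2H+f+sc$. Groups outside $\cS'$ reach their benchmark through $2H$, and groups in $\cS'$ reach it as in Part 1. Since $2\E[H]\le2\eta/b=sc\eta\ell$,
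\[
\E[G]\le sc\big(\eta\ell+(1-\eta)(\ell+3)+1\big)\le sc(\ell+4).
\]
Finally $G\le3$ pointwise, so $G/(s(\ell+4))$ is the required allocation.

\paragraph{Part 2, lower bound.}
We may assume $\ell>4$. Apply Claim \ref{claim:chains} with $\epsilon=1/L$, so that $\ln Q=\ell-1$. It gives
\[
\Pi\ge\frac{s(\ell-3)}{1+1/L}\ge s(\ell-3)\Big(1-\frac1L\Big)\ge s(\ell-4).\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:lottery}}\label{app:lottery}
\begin{proof}[Proof of Theorem \ref{thm:lottery}]
Set
\[
\sigma=\sqrt c\le\frac12,\qquad\lambda=\frac{2\sigma}{1+\sigma},\qquad r_1=\frac1{1+\sigma},\qquad r_2=\frac1\sigma.
\]

\paragraph{The guarantee.}
The lottery is $f=\min\{1,cr\}$, so $\E[f]\le c$ and $fr=\min\{r,cr^2\}$. Let $t_i(r)=2cr_ir-cr_i^2$ be the tangent to $cr^2$ at $r_i$. Both tangents lie below $cr^2$. Both have slope at most $2\sigma\le1$ and a negative intercept, so they also lie below $r$ for $r\ge0$.

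Their slopes differ by $2c(r_2-r_1)=\lambda$, and they cross at
\[
\tau=\frac{r_1+r_2}2=\frac{1+2\sigma}{2\sigma(1+\sigma)}.
\]
Hence $fr\ge\max\{t_1(r),t_2(r)\}=t_1(r)+\lambda(r-\tau)_+$. Moreover,
\[
t_1(1)=c\,\frac{1+2\sigma}{(1+\sigma)^2}=\lambda\tau c.
\]
The function $t_1$ is affine and increasing, and $\E[r\one_S]\ge w_S$. Using \eqref{eq:tail}, we conclude that
\[
U_S(f)\ge w_St_1(1)+\lambda\E[(r-\tau)_+\one_S]=\lambda\big(\tau cw_S+\E[(r-\tau)_+\one_S]\big)\ge\lambda B_S.
\]
In particular $\Pi(\cS,c)\le1/\lambda$ for every $\cS$.

\paragraph{Optimality.}
Take positive integers $k<N$ with $\rho=N/k\le1+1/\sigma$. There are $N$ groups, each consisting of $z_0$ and $k$ cyclically consecutive profiles from $z_1,\dots,z_N$. At $z_0$ place mass $1-c$ with score $r_1$. At each $z_i$ with $i\ge1$ place mass $c/k$ with score $r_2$. At one more profile, which lies in no group, place mass $(\rho-1)(\sigma-c)$ with score $0$.

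Each group has mass $1$, total score $(1-c)r_1+cr_2=1$, and benchmark $cr_2=\sigma$. The total mass is $M=1+(\rho-1)\sigma\le2$, and the total score is also $M$. So the base rates are equal.

Give each group the weight $1/N$. The load is $1$ at $z_0$ and $1/\rho$ at $z_1,\dots,z_N$. Since $r_2/\rho\ge r_1$, Claim \ref{claim:block} applies with $\kappa=r_2/\rho$ and gives
\[
\Pi\ge\frac{\sigma}{2c\,r_2/\rho}=\frac\rho2.
\]
Letting $\rho\to1+1/\sigma$ gives $\sup_\cS\Pi(\cS,c)\ge1/\lambda$.
\end{proof}

\section{Proofs of Section \ref{sec:partitions}}\label{app:partitions}
\begin{proof}[Proof of Theorem \ref{thm:prop}]
Let $f$ satisfy $\alpha$-fair share, let $\cP\subseteq\cS$ be a partition, and let $h$ be feasible. For each $S\in\cP$ of positive mass write $\E[h\one_S]=t_Scw_S$. Then $\sum_Sw_St_S\le1$ and
\[
U_S(h)\le A_S(t_Scw_S)\le\max\{1,t_S\}\,B_S.
\]
Balance gives $B_S>0$. Since $\ln\max\{1,t\}\le t/e$ for $t\ge0$,
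\[
\Prop_\cP(h)-\Prop_\cP(f)=\sum_{S\in\cP}w_S\ln\frac{U_S(h)}{U_S(f)}\le\ln\alpha+\frac1e.
\]
The bound for hierarchies follows from Part 1 of Theorem \ref{thm:bounded}.

For the converse, let $L=\ln(e/c)$, with $c$ small. Take the instance of Claim \ref{claim:chains} with $s=1$ and $\epsilon=L^{-2}$, so that $\alpha_0=(1-o(1))L$. Add all the singletons $\{z_{1,j}\}$ as groups. The family is still a hierarchy with equal base rates.

Given a feasible $f$, choose $T=T_{1,j}$ with $U_T(f)\le B_T/\alpha_0$. Let $\cP$ consist of $T$ and the singletons $\{z_{1,k}\}$ with $k<j$. Let $h$ select the highest-risk $c$-fraction of each group in $\cP$, so that $U_S(h)=B_S$. We have $w_T\ge1-\epsilon$, and every other $S\in\cP$ has $B_S\ge c\E[r\one_S]\ge cU_S(f)$. Therefore
\[
\Prop_\cP(h)-\Prop_\cP(f)\ge(1-\epsilon)\ln\alpha_0-\epsilon\ln(1/c)=\ln L-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:maxmin}]
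Let $k=\lceil1/(2c)\rceil$, and divide the population into $2k$ profiles $u_1,v_1,\dots,u_k,v_k$ of equal mass. Everyone with profile $u_j$ has risk $c$. Of those with profile $v_j$, a $c$-fraction has risk $1$ and the rest have risk $0$. All base rates equal $c$. The groups are $\{u_j\}$, $\{v_j\}$ and $\{u_j,v_j\}$, for $1\le j\le k$.

The profiles $u_j$ have total mass $1/2$. So for every feasible $f$ there is a $j$ such that $f$ selects at most a $2c$-fraction of $\{u_j\}$. The true positive rate of this group is then at most $2c$.

Let $\cP$ consist of $\{u_j\}$, $\{v_j\}$, and the groups $\{u_i,v_i\}$ for $i\ne j$. Select half of $\{u_j\}$, half of the positives in $\{v_j\}$, and all the positives in $\{v_i\}$ for $i\ne j$. This uses capacity at most $1/(4k)+c/2\le c$, and it gives every group of $\cP$ a true positive rate of exactly $1/2$.
\end{proof}

\end{document}
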